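# Self-reproducing kernels for the kernel average of two convex functions

Claude

*Autonomous unpublished manuscript*

**Abstract**

The kernel average of Bauschke and Wang combines two convex functions by means of a third one, the kernel. We ask which kernels are equal to the average that they produce. All three functions are taken to be nonnegative and to vanish at the origin. We parametrize all such kernels for two even functions on $\mathbb R^m$, and also on a reflexive Banach space under a constraint qualification. In $\mathbb R^m$, the parameter set depends only on the weights $\lambda_1,\lambda_2$ and on two integers, which we compute for real-valued coercive semialgebraic functions. For functions of isotropic growth, an integral test decides uniqueness; the critical exponents are $\ln(\lambda_1\lambda_2)/\ln\lambda_i$. Equal weights lead to a self-dual geometric mean of equivalent norms that obeys a cancellation law. They also lead to all autoconjugate kernels that reproduce themselves in the Bauschke–Wang extension of a monotone operator whose graph is bounded and contains the origin.

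**2020 Mathematics Subject Classification:** Primary 52A41; Secondary 47A64, 47H05, 90C39.

**Keywords:** Autoconjugate, Bellman equation, deficiency indices, Fenchel conjugate, Fitzpatrick function, geometric mean, kernel average.

## 1 Introduction

Throughout, $X\ne\{0\}$ is a reflexive real Banach space. The weights $\lambda_1,\lambda_2>0$ satisfy $\lambda_1+\lambda_2=1$, and $\beta:=\lambda_1\lambda_2$. We write $\Gamma_+(X)$ for the set of lower semicontinuous convex functions $g\colon X\to[0,+\infty]$ with $g(0)=0$. This set is closed under pointwise suprema, and conjugation maps it onto $\Gamma_+(X^*)$. Other notation is as in [16].

A sequence $(h_n)$ *Mosco-converges* to $h$ if $\liminf h_n(x_n)\ge h(x)$ whenever $x_n\rightharpoonup x$, and if every $x$ is the norm limit of a sequence $(x_n)$ with $\limsup h_n(x_n)\le h(x)$. For proper lower semicontinuous convex functions, this convergence is preserved by conjugation [14].

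Bauschke and Wang [6] introduced the kernel average
$$P(\lambda_1,f_1,\lambda_2,f_2,g)(x):=\inf_{\lambda_1y_1+\lambda_2y_2=x}\big\{\lambda_1f_1(y_1)+\lambda_2f_2(y_2)+\beta g(y_1-y_2)\big\}.$$
The kernel $g$ has to be chosen in advance. The extreme choices $g=0$ and $g=\iota_{\{0\}}$ give the epigraphical and the arithmetic average, respectively. Since the output is a function of the same kind as the kernel, one may try to let the average choose its own kernel.

**Definition 1.1 (self-reproducing kernel)** *Let $f_1,f_2\in\Gamma_+(X)$. A function $g\in\Gamma_+(X)$ is a* self-reproducing kernel *if*
$$g=P(\lambda_1,f_1,\lambda_2,f_2,g).\tag{1}$$

The last example in [6] exhibits one solution of an equation of this kind (see Example 5.3). The next two examples show that (1) can behave in very different ways.

**Example 1.2 (quadratic forms)** Let $A,B,G$ be positive definite matrices, and write $q_A(x)=\frac12\langle Ax,x\rangle$. Then $P(\lambda_1,q_A,\lambda_2,q_B,q_G)=q_R$, where
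$$(R+G)^{-1}=\lambda_1(A+G)^{-1}+\lambda_2(B+G)^{-1}.$$
This is the resolvent average [5] for the inner product given by $G$. For equal weights, (1) reads $G^{-1}=(A+G)^{-1}+(B+G)^{-1}$. The solution is known to be the geometric mean of $A$ and $B$; see [10, 15].

**Example 1.3 (complementary subspaces)** Let $X=X_1\oplus X_2$ with closed subspaces $X_i$, and let $f_i=\iota_{X_i}$. Then (1) reads
$$g(x_1+x_2)=\beta\,g\Big(\frac{x_1}{\lambda_1}-\frac{x_2}{\lambda_2}\Big)\qquad(x_i\in X_i).$$
There are many solutions, for instance $a_1\|x_1\|^{p_1}+a_2\|x_2\|^{p_2}$, where $a_1,a_2\ge0$ and
$$p_i:=\frac{\ln\beta}{\ln\lambda_i},\qquad\text{so that}\quad\frac1{p_1}+\frac1{p_2}=1.\tag{2}$$

Our aim is to find all solutions of (1), a question that does not seem to have been raised beyond the quadratic case. The main result says that Example 1.3 is the general model. For even $f_1,f_2$ that satisfy a constraint qualification, the solutions correspond bijectively to those of Example 1.3 on an auxiliary space $E_1\oplus E_2$. In finite dimensions, the constraint qualification can be dropped.

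Section 2 contains this result (Theorem 2.5). In Section 3 we identify the auxiliary space for functions of isotropic growth, and for even real-valued coercive semialgebraic functions. Section 4 treats squares of equivalent norms, for which the solution with equal weights is unique and is a geometric mean. Section 5 concerns the Fitzpatrick function of a monotone operator whose graph is bounded and contains the origin.

## 2 Main Results

Fix $f_1,f_2\in\Gamma_+(X)$. For any $g\colon X\to[0,+\infty]$, put $Tg:=P(\lambda_1,f_1,\lambda_2,f_2,g)$. The substitution $y=y_1-y_2$ gives
$$Tg(x)=\inf_y\{L(x,y)+\beta g(y)\},\qquad L(x,y):=\lambda_1f_1(x+\lambda_2y)+\lambda_2f_2(x-\lambda_1y).\tag{3}$$
The map $T$ preserves order.

We call $(\lambda_2,f_2^*,\lambda_1,f_1^*)$ the *dual data*, and we mark the objects built from them with a prime. Thus
$$L'(x^*,y^*)=\lambda_1f_1^*(x^*-\lambda_2y^*)+\lambda_2f_2^*(x^*+\lambda_1y^*).$$
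Dualizing twice returns the original data. Expanding the pairings, we find
$$\lambda_1\langle x^*-\lambda_2y^*,x+\lambda_2y\rangle+\lambda_2\langle x^*+\lambda_1y^*,x-\lambda_1y\rangle=\langle x^*,x\rangle-\beta\langle y^*,y\rangle.\tag{4}$$
Hence, by the Fenchel–Young inequality,
$$\langle x^*,x\rangle-\beta\langle y^*,y\rangle\le L(x,y)+L'(x^*,y^*).\tag{5}$$
Our constraint qualification is
$$0\in\operatorname{int}(\operatorname{dom}f_1-\operatorname{dom}f_2)\quad\text{and}\quad0\in\operatorname{int}(\operatorname{dom}f_1^*-\operatorname{dom}f_2^*).\tag{Q}$$
It yields a variant of [6, Theorem 5.1] that requires no continuity of the kernel.

**Lemma 2.1** *Assume* (Q), *and let $g\in\Gamma_+(X)$. Then $Tg\in\Gamma_+(X)$, the infimum in* (3) *is attained, and $(Tg)^*=T'(g^*)$.*

*Proof.* We use the following form of Fenchel duality [16, Theorem 2.8.3]. Let $F,H$ be proper lower semicontinuous convex functions on Banach spaces, and let $D$ be a continuous linear map with $0\in\operatorname{int}(D\operatorname{dom}F-\operatorname{dom}H)$. Then
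$$(F+H\circ D)^*(z^*)=\min_{w^*}\{F^*(z^*-D^*w^*)+H^*(w^*)\}.$$
Take $F(y_1,y_2)=\lambda_1f_1(y_1)+\lambda_2f_2(y_2)$, $D(y_1,y_2)=y_1-y_2$, and $H=\beta g$. With $w^*=\beta y^*$, we obtain
$$(Tg)^*(x^*)=(F+H\circ D)^*(\lambda_1x^*,\lambda_2x^*)=\min_{y^*}\{L'(x^*,y^*)+\beta g^*(y^*)\}.$$
The same argument for the dual data gives $Tg=(T'(g^*))^*$, with attainment in (3). Finally, $Tg\ge0=Tg(0)$. ■

**Proposition 2.2 (extreme solutions)** *Assume* (Q). *Then $g_-:=\sup_nT^n0$ and $g_+:=\operatorname{cl}\inf_nT^n\iota_{\{0\}}$ are the smallest and the largest self-reproducing kernels. If $g_-=g_+$, then $(T^nh)$ Mosco-converges to this function for every $h\in\Gamma_+(X)$.*

*Proof.* The sequence $(T^n0)$ increases, so $g_-\in\Gamma_+(X)$ and $g_-\le Tg_-$. Suppose that $g_-(x)<+\infty$, and choose $y_n$ such that
$$L(x,y_n)+\beta\,T^n0(y_n)=T^{n+1}0(x)\le g_-(x).$$
By (Q), for every $y^*$ near $0$ there is $x^*$ with $L'(x^*,y^*)<+\infty$. Thus (5) and the uniform boundedness principle show that $(y_n)$ is bounded. A weak cluster point $y$ satisfies $L(x,y)+\beta\,T^l0(y)\le g_-(x)$ for every $l$. Hence $Tg_-=g_-$. Every solution $g$ of (1) satisfies $g=T^ng\ge T^n0$, so $g_-$ is the smallest one.

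By Lemma 2.1, conjugation is an order-reversing bijection between the solutions for the original and the dual data, and $(T^n\iota_{\{0\}})^*=T'^n0$. Thus $g_+=(g'_-)^*$ is the largest solution.

Finally, $T^n0\le T^nh\le T^n\iota_{\{0\}}$. The two outer sequences are monotone, so they Mosco-converge to $g_-$ and $g_+$, respectively. This gives the last assertion. ■

To find the solutions between $g_-$ and $g_+$, we iterate (3). For a sequence $\mathbf x=(x_n)_{n\ge0}$ in $X$, set
$$C_N(\mathbf x):=\sum_{n\ge N}\beta^nL(x_n,x_{n+1}).$$
Let $\mathcal P$ be the set of sequences for which some $C_N(\mathbf x)$ is finite. It is convex and contains $0$. The shift $\tau\mathbf x:=(x_{n+1})_{n\ge0}$ satisfies $\tau\mathbf x\in\mathcal P\Leftrightarrow\mathbf x\in\mathcal P$. In particular, $\tau\mathcal P=\mathcal P$.

For $\mathbf x\in\mathcal P$ and $\mathbf x^*\in\mathcal P'$, we write
$$u_n=x_n+\lambda_2x_{n+1},\quad v_n=x_n-\lambda_1x_{n+1},\quad u_n^*=x_n^*-\lambda_2x_{n+1}^*,\quad v_n^*=x_n^*+\lambda_1x_{n+1}^*,$$
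and $w_n:=\beta^n\langle x_n^*,x_n\rangle$. Then, for some $N$,
$$\sum_{n\ge N}\beta^n\big(f_1(u_n)+f_2(v_n)+f_1^*(u_n^*)+f_2^*(v_n^*)\big)<+\infty,\tag{6}$$
and (4) becomes
$$w_n-w_{n+1}=\beta^n\big(\lambda_1\langle u_n^*,u_n\rangle+\lambda_2\langle v_n^*,v_n\rangle\big).\tag{7}$$

**Definition 2.3 (boundary)** *A* boundary *consists of real vector spaces $E,E'$ in separated duality and surjections $b\colon\mathcal P\to E$ and $b'\colon\mathcal P'\to E'$ such that*
$$\lim_nw_n=\langle b'\mathbf x^*,b\mathbf x\rangle\qquad\text{for all }\mathbf x\in\mathcal P,\ \mathbf x^*\in\mathcal P'.$$

Suppose that a boundary is given. Then $\beta\langle b'\tau\mathbf x^*,b\tau\mathbf x\rangle=\langle b'\mathbf x^*,b\mathbf x\rangle$, and both $b\tau$ and $b'\tau$ are onto. Therefore $U(b\mathbf x):=b\tau\mathbf x$ and $U'(b'\mathbf x^*):=b'\tau\mathbf x^*$ are well-defined linear bijections, and
$$\beta\langle U'e',Ue\rangle=\langle e',e\rangle.\tag{8}$$
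We give $E$ and $E'$ their weak topologies and define
$$\mathcal H:=\{k\in\Gamma_+(E):k=\beta\,k\circ U\},$$
$$\Phi k(x):=\inf\{C_0(\mathbf x)+k(b\mathbf x):\mathbf x\in\mathcal P,\ x_0=x\}.\tag{9}$$
By (8), $k\in\mathcal H$ implies $k^*\in\mathcal H'$.

**Theorem 2.4 (parametrization)** *Assume* (Q), *and suppose that a boundary is given. Then $\Phi$ is an order isomorphism from $\mathcal H$ onto the set of self-reproducing kernels. For $k\in\mathcal H$, the infimum in* (9) *is attained, $(\Phi k)^*=\Phi'(k^*)$, and*
$$k(b\mathbf x)=\lim_n\beta^n\,\Phi k(x_n)\qquad\text{for every }\mathbf x\in\mathcal P.\tag{10}$$

*Proof. Step 1: properties of $\Phi k$.* Let $k\in\mathcal H$. We have
$$C_0(\mathbf x)+k(b\mathbf x)=L(x_0,x_1)+\beta\big(C_0(\tau\mathbf x)+k(b\tau\mathbf x)\big),$$
and hence $T\Phi k=\Phi k$.

Summing (5) gives $C_0(\mathbf x)+C_0'(\mathbf x^*)\ge w_0-\lim w_n$. Also $k(b\mathbf x)+k^*(b'\mathbf x^*)\ge\lim w_n$. Thus
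$$\Phi k(x)+\Phi'(k^*)(x^*)\ge\langle x^*,x\rangle.\tag{11}$$
Set $\Psi k:=(\Phi'(k^*))^*$. Then $\Psi k\in\Gamma_+(X)$ and $\Psi k\le\Phi k$.

Using $\tau^n\mathbf x$ in (9), and $\tau^n\mathbf x^*$ in its dual version, we obtain
$$w_n-C_n'(\mathbf x^*)-k^*(b'\mathbf x^*)\le\beta^n\,\Psi k(x_n)\le\beta^n\,\Phi k(x_n)\le C_n(\mathbf x)+k(b\mathbf x).$$
Let $n\to\infty$, and then take the supremum over $\mathbf x^*$. Since $b'$ is onto and $k^{**}=k$, it follows that
$$\Psi k\le g\le\Phi k\quad\Longrightarrow\quad\beta^ng(x_n)\to k(b\mathbf x)\ \text{ for every }\mathbf x\in\mathcal P.\tag{12}$$
In particular, (10) holds. By (9) and (10), $k\le\tilde k\Leftrightarrow\Phi k\le\Phi\tilde k$ for $k,\tilde k\in\mathcal H$.

*Step 2: every solution has the form $\Phi k$.* Let $g$ be self-reproducing, so that $g^*=T'(g^*)$. For $\mathbf x\in\mathcal P$, the sequence $\beta^ng(x_n)-C_n(\mathbf x)$ is eventually defined and nondecreasing, by (3). The same holds for the dual data. Hence the limits
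$$\kappa(\mathbf x):=\lim\beta^ng(x_n),\qquad\kappa'(\mathbf x^*):=\lim\beta^ng^*(x_n^*)$$
exist in $[0,+\infty]$. Define
$$k(e):=\sup_{\mathbf x^*\in\mathcal P'}\{\langle b'\mathbf x^*,e\rangle-\kappa'(\mathbf x^*)\}.$$
Then $k\in\Gamma_+(E)$. Replace $\mathbf x^*$ by $\tau\mathbf x^*$, and use (8) and $\beta\kappa'(\tau\mathbf x^*)=\kappa'(\mathbf x^*)$. This shows that $k\in\mathcal H$. The Fenchel–Young inequality gives $k\circ b\le\kappa$, and the definition of $k$ gives $k^*\circ b'\le\kappa'$.

Let $g(x)<+\infty$. Starting from $x_0=x$, choose $x_{n+1}$ to attain the infimum that defines $Tg(x_n)$. For every $N$,
$$g(x)=\sum_{n<N}\beta^nL(x_n,x_{n+1})+\beta^Ng(x_N).$$
Hence $\mathbf x\in\mathcal P$, and
$$g(x)=C_0(\mathbf x)+\kappa(\mathbf x)\ge C_0(\mathbf x)+k(b\mathbf x)\ge\Phi k(x).$$
Thus $g\ge\Phi k$. Likewise $g^*\ge\Phi'(k^*)$, which gives $g\le\Psi k\le\Phi k$. Altogether, $g=\Phi k$ and the infimum in (9) is attained. Moreover, $g^*=\Phi'(k^*)$ by (11).

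*Step 3: every $\Phi k$ belongs to $\Gamma_+(X)$.* We use the Knaster–Tarski argument. Let $k\in\mathcal H$. Since $(\Psi k)^*\le\Phi'(k^*)$, Lemma 2.1 and Step 1 give
$$(T\Psi k)^*\le T'\Phi'(k^*)=\Phi'(k^*).$$
Conjugating, we get $\Psi k\le T\Psi k$. Therefore $\Psi k$ belongs to
$$\mathcal S:=\{h\in\Gamma_+(X):h\le Th,\ h\le\Phi k\}.$$
The function $g:=\sup\mathcal S$ belongs to $\mathcal S$, and so does $Tg$. Hence $g=Tg$ and $\Psi k\le g\le\Phi k$. By Step 2, $g=\Phi\tilde k$ for some $\tilde k\in\mathcal H$. Applying (12) to both $k$ and $\tilde k$ gives $k=\tilde k$. Thus $\Phi k=g$. ■

We now show that even functions always have a boundary, and that the weights alone determine the possible eigenvalues of $U$.

**Theorem 2.5 (even functions)** *Let $f_1,f_2\in\Gamma_+(X)$ be even.*

(i) *There is a boundary with $E=E_1\oplus E_2$ and $U(e_1+e_2)=e_1/\lambda_1-e_2/\lambda_2$ for $e_i\in E_i$.*

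(ii) *If $\dim X=m<\infty$, then the* indices *$d_i:=\dim E_i$ satisfy $d_1+d_2\le m$.*

(iii) *Assume* (Q). *Then the self-reproducing kernels are precisely the functions $\Phi k$, where $k\in\Gamma_+(E)$ and*
$$k(e_1+e_2)=\beta\,k\Big(\frac{e_1}{\lambda_1}-\frac{e_2}{\lambda_2}\Big)\qquad(e_i\in E_i).$$
*Different $k$ give different kernels. In particular, the solution of* (1) *is unique if and only if $E=\{0\}$.*

*Proof.* (i): For an even function $f$, we have $|\langle z^*,z\rangle|\le f(z)+f^*(z^*)$. By (6) and (7), $(w_n)$ therefore converges for all $\mathbf x\in\mathcal P$ and $\mathbf x^*\in\mathcal P'$, and
$$\beta^n\langle u_n^*,u_n\rangle\to0.\tag{13}$$
The sets $\mathcal P$ and $\mathcal P'$ are convex and symmetric. Hence $V:=\bigcup_{t>0}t\mathcal P$ and $V':=\bigcup_{t>0}t\mathcal P'$ are vector spaces, and $w:=\lim w_n$ is a bilinear form on $V\times V'$.

Let $E$ and $E'$ be the quotients of $V$ and $V'$ by the null spaces of $w$, with quotient maps $b$ and $b'$. The shift maps each of $V,V'$ onto itself, and $\beta w(\tau\mathbf x,\tau\mathbf x^*)=w(\mathbf x,\mathbf x^*)$. So it induces linear bijections $U,U'$ that satisfy (8).

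Since $(u_n)=(\mathrm{Id}+\lambda_2\tau)\mathbf x$ and $(u_n^*)=(\mathrm{Id}-\lambda_2\tau)\mathbf x^*$, (13) and (8) yield
$$0=\big\langle(\mathrm{Id}-\lambda_2U')e',(\mathrm{Id}+\lambda_2U)e\big\rangle=\big\langle e',(\mathrm{Id}-\lambda_1^{-1}U^{-1})(\mathrm{Id}+\lambda_2U)e\big\rangle$$
for all $e\in E$ and $e'\in E'$. Consequently,
$$(\lambda_1U-\mathrm{Id})(\lambda_2U+\mathrm{Id})=0.$$
Thus $E=E_1\oplus E_2$, where $E_1:=\ker(\lambda_1U-\mathrm{Id})$ and $E_2:=\ker(\lambda_2U+\mathrm{Id})$.

It remains to check surjectivity on $\mathcal P$ and $\mathcal P'$. The set $b(\mathcal P)$ is convex, symmetric, absorbing, and invariant under $U$. Let $e=e_1+e_2$. For large $n$, this set contains $U^{-n}e=\lambda_1^ne_1+(-\lambda_2)^ne_2$, and hence it contains $e$. So $b(\mathcal P)=E$. The same argument for the dual data gives $b'(\mathcal P')=E'$.

(ii): Take $m+1$ sequences $\mathbf x^s\in V$ and $m+1$ sequences $\mathbf x^{*t}\in V'$. For each $n$, the matrix $(\beta^n\langle x_n^{*t},x_n^s\rangle)_{s,t}$ is singular, and so is its limit. Hence $w$ has rank at most $m$.

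(iii): Apply Theorem 2.4, and note that $0$ and $\iota_{\{0\}}$ belong to $\mathcal H$. ■

**Remark 2.6** For even functions in finite dimensions, (Q) is no restriction. Put
$$Y=\operatorname{span}(\operatorname{dom}f_1\cup\operatorname{dom}f_2),\qquad N=(\operatorname{dom}f_1^*\cup\operatorname{dom}f_2^*)^\perp.$$
Then $N\subset Y$ is the space of directions along which both $f_1$ and $f_2$ are constant. The function $L$ is infinite outside $Y\times Y$, and it is invariant under translations by $N\times N$. So every solution of (1) is infinite outside $Y$ and invariant under $N$, and the solutions correspond to those for the induced functions on $Y/N$. On $Y/N$ and its dual, the two sets in (Q) are convex, symmetric, and spanning. Hence (Q) holds there.

**Remark 2.7** Several of these ideas have familiar sources. Equation (1) is a discounted Bellman equation. Extreme solutions of Bellman equations are studied in [7], convex duality is used to obtain uniqueness for stationary Hamilton–Jacobi equations in [11], and solutions of undiscounted equations are represented by values on a max-plus Martin boundary in [2]. The use of the "Wronskian" $w_n$ is borrowed from the theory of Jacobi matrices and the moment problem [1], and $d_1,d_2$ are modelled on deficiency indices. Theorem 2.5 shows that, for the kernel average of even functions, the boundary is a vector space even for nonquadratic data, and that the shift acts on it as in Example 1.3.

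## 3 Growth Conditions

Set $M(f,t):=\sup\{f(x):\|x\|\le t\}$, and recall the exponents in (2). For $\{i,j\}=\{1,2\}$, consider the condition
$$\int_1^\infty\frac{M(f_i,t)}{t^{p_i+1}}\,dt<+\infty\quad\text{and}\quad\int_1^\infty\frac{M(f_j^*,t)}{t^{p_j+1}}\,dt<+\infty.\tag{G$_i$}$$
Roughly, it says that $f_i$ grows more slowly than $\|\cdot\|^{p_i}$ and that $f_j$ grows faster. Since $\beta=\lambda_i^{p_i}$ and $M(f,\cdot)$ is nondecreasing, we have, for each $a>0$,
$$\int_1^\infty\frac{M(f,t)}{t^{p_i+1}}\,dt<+\infty\quad\Longleftrightarrow\quad\sum_n\beta^nM(f,a\lambda_i^{-n})<+\infty.\tag{14}$$
The next two results do not require evenness.

**Theorem 3.1 (separated growth)** *Let $f_1,f_2\in\Gamma_+(X)$ satisfy* (G$_i$). *Put $\mu=\lambda_1$ if $i=1$, and $\mu=-\lambda_2$ if $i=2$. Then* (Q) *holds, and there is a boundary with*
$$E=X,\qquad E'=X^*,\qquad b\mathbf x=\lim\mu^nx_n,\qquad U=\mu^{-1}\mathrm{Id}.$$
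*Moreover, the following hold.*

(i) *The formula $k(z)=\lim\beta^ng(\mu^{-n}z)$ defines an order isomorphism $g\mapsto k$ from the self-reproducing kernels onto $\mathcal H=\{k\in\Gamma_+(X):k(\mu\,\cdot)=\beta k\}$. Its inverse is $\Phi$.*

(ii) *Let $h\in\Gamma_+(X)$. If $h_n:=\beta^nh(\mu^{-n}\cdot)$ Mosco-converges to some $k\in\mathcal H$, then $(T^nh)$ Mosco-converges to $\Phi k$.*

*Proof.* The functions $f_i$ and $f_j^*$ are bounded on bounded sets. Hence they are continuous, and (Q) holds. The dual data also satisfy (G$_i$), with $\mu'=\beta/\mu$.

If $i=1$, then $x_n-\mu x_{n+1}=v_n$, and the sequence $(\mu^{-n}z)$ has $v_n=0$ and $u_n=\mu^{-n}z/\lambda_1$. If $i=2$, the same identities hold with $u,v$ interchanged and $\lambda_1$ replaced by $\lambda_2$. So it suffices to write out the case $i=1$.

Let $\mathbf x\in\mathcal P$. The Fenchel–Young inequality gives $\lambda_2^{-n}\|v_n\|\le f_2(v_n)+M(f_2^*,\lambda_2^{-n})$. Therefore
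$$\|\mu^nx_n-\mu^{n+1}x_{n+1}\|\le\beta^nf_2(v_n)+\beta^nM(f_2^*,\lambda_2^{-n}).$$
By (6) and (14), the limit $b\mathbf x:=\lim\mu^nx_n$ exists in norm. By (14) again, $(\mu^{-n}z)\in\mathcal P$ for every $z\in X$, so $b$ is onto. The same holds for $b'\mathbf x^*:=\lim\mu'^nx_n^*$. Since $w_n=\langle\mu'^nx_n^*,\mu^nx_n\rangle$, we have found the boundary. Now (i) follows from Theorem 2.4.

(ii): Let $\Phi k(x)<+\infty$, and let $\mathbf x$ attain the infimum in (9). Choose $y_n\to b\mathbf x$ with $\limsup h_n(y_n)\le k(b\mathbf x)$. Then $z_n:=y_n-\mu^nx_n\to0$. Inserting the points $x_l+\mu^{-l}z_n$, $0\le l\le n$, into the $n$-fold iterate of (3) gives
$$T^nh(x+z_n)\le\sum_{l<n}\beta^l\big(\lambda_1f_1(u_l+\lambda_1^{-l-1}z_n)+\lambda_2f_2(v_l)\big)+h_n(y_n).$$
The arguments of $f_1$ have norm $O(\lambda_1^{-l})$, uniformly in $n$. By (14) and dominated convergence, $\limsup T^nh(x+z_n)\le\Phi k(x)$.

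Next, $h_n^*=\beta^nh^*(\mu'^{-n}\cdot)$ Mosco-converges to $k^*$. Apply the preceding argument to the dual data. For each $x^*$, it provides $z_n^*\to0$ such that
$$\limsup\,(T^nh)^*(x^*+z_n^*)\le(\Phi k)^*(x^*).$$
If $a_n\rightharpoonup x$, then the Fenchel–Young inequality yields $\liminf T^nh(a_n)\ge\langle x^*,x\rangle-(\Phi k)^*(x^*)$. Taking the supremum over $x^*$ finishes the proof. ■

We call $f\in\Gamma_+(X)$ *isotropic* if there is $c\ge1$ such that
$$f(x)\le f(y)+c\quad\text{whenever }c\|x\|\le\|y\|.$$
This is true whenever $f$ is a function of an equivalent norm. For isotropic functions, Theorem 3.1 describes the only way in which uniqueness can fail.

**Theorem 3.2 (integral test)** *Let $f_1,f_2\in\Gamma_+(X)$ be isotropic. Then there is exactly one self-reproducing kernel if and only if neither* (G$_1$) *nor* (G$_2$) *holds.*

*Proof.* Under (G$_i$), the set $\mathcal H$ contains all positive multiples of $\|\cdot\|^{p_i}$, so uniqueness fails. We turn to the converse.

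Let $f$ be isotropic. Restricting the supremum that defines $f^*(y^*)$ to the ball of radius $\|y\|/c$ gives
$$\|y\|\,\|y^*\|\le c\big(f(y)+f^*(y^*)+c\big).\tag{15}$$
In turn, (15) gives $f^*(x^*)\le f^*(y^*)+c$ whenever $c\|x^*\|\le\|y^*\|$. Thus $f^*$ is isotropic. We fix one constant $c$ for $f_1,f_2,f_1^*,f_2^*$.

An isotropic function other than $\iota_{\{0\}}$ is finite near $0$. So (Q) can fail only if $f_1=f_2=0$ or $f_1=f_2=\iota_{\{0\}}$. In these cases $Tg=f_1$ for every $g\in\Gamma_+(X)$, and the solution is unique. Hence we assume (Q).

If $w_n\to0$ for all $\mathbf x\in\mathcal P$ and $\mathbf x^*\in\mathcal P'$, then $E=E'=\{0\}$ is a boundary, and Theorem 2.4 gives uniqueness. Suppose instead that $w_n\not\to0$ for some pair. We shall derive (G$_1$) or (G$_2$).

By (6) and (15),
$$\sum_n\beta^n\big(\|u_n\|\|u_n^*\|+\|v_n\|\|v_n^*\|\big)<+\infty.$$
Hence $(w_n)$ converges, by (7). So there is $\delta>0$ such that $\beta^n\|x_n\|\|x_n^*\|\ge\delta$ for all large $n$, and the numbers
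$$\varepsilon_n:=\frac{\|u_n\|\|u_n^*\|+\|v_n\|\|v_n^*\|}{\|x_n\|\|x_n^*\|}$$
are summable. From now on, $n$ is also so large that $\varepsilon_n<\min\{\lambda_1,\lambda_2\}$.

Recall that $x_n=\lambda_1u_n+\lambda_2v_n$ and $x_n^*=\lambda_1u_n^*+\lambda_2v_n^*$. Say that $n$ is of *type 1* if $\|u_n\|\ge\|x_n\|$. Then we obtain, in turn,
$$\|u_n^*\|\le\varepsilon_n\|x_n^*\|,\qquad\|v_n^*\|\ge\|x_n^*\|,\qquad\|v_n\|\le\varepsilon_n\|x_n\|.$$
Since $\lambda_1x_{n+1}=x_n-v_n$ and $\lambda_2x_{n+1}^*=x_n^*-u_n^*$, it follows that
$$\lambda_1\|x_{n+1}\|\ge(1-\varepsilon_n)\|x_n\|,\qquad\lambda_2\|x_{n+1}^*\|\ge(1-\varepsilon_n)\|x_n^*\|.\tag{16}$$
Otherwise, $n$ is of *type 2*. Then $\|v_n\|\ge\|x_n\|$, and the same inequalities hold after interchanging $u$ with $v$, $u^*$ with $v^*$, and $\lambda_1$ with $\lambda_2$. For either type, $\|x_{n+1}^*\|\ge\|x_n^*\|$.

If $n$ is of type 1 and $n+1$ is of type 2, then
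$$\delta\le\beta^n\|u_n\|\|u_{n+1}^*\|\le c\beta^n\big(f_1(u_n)+f_1^*(u_{n+1}^*)+c\big).$$
By (6), this happens only finitely often. Hence the type is eventually constant.

Suppose that it is eventually 1. By (16) and the summability of $(\varepsilon_n)$, there is $a>0$ such that $\|u_n\|\ge ca\lambda_1^{-n}$ and $\|v_n^*\|\ge ca\lambda_2^{-n}$ for all large $n$. Isotropy now gives
$$M(f_1,a\lambda_1^{-n})\le f_1(u_n)+c,\qquad M(f_2^*,a\lambda_2^{-n})\le f_2^*(v_n^*)+c.$$
Thus (6) and (14) yield (G$_1$). In the same way, type 2 yields (G$_2$). ■

**Example 3.3 (a function and its conjugate)** Let $X$ be a Hilbert space, let $\lambda_1=\lambda_2=\frac12$, and let $(f_1,f_2)=(f,f^*)$ with $f$ isotropic. The function $T(\frac12\|\cdot\|^2)$ is its own conjugate by [6, Theorem 5.1]. Hence $\frac12\|\cdot\|^2$ is self-reproducing. It is the only solution if and only if
$$\int_1^\infty\frac{M(f,t)}{t^3}\,dt=\int_1^\infty\frac{M(f^*,t)}{t^3}\,dt=+\infty.$$
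For instance, suppose that $f(x)$ is comparable to $\|x\|^2/(\ln\|x\|)^\alpha$ at infinity, where $\alpha\ge0$. Then uniqueness holds exactly when $\alpha\le1$.

We now allow the growth to depend on the direction. We use two standard facts about semialgebraic sets [8]. A semialgebraic family of nonempty sets has a semialgebraic selection. A semialgebraic function on a half-line has a Puiseux expansion at $+\infty$ in decreasing rational powers.

**Theorem 3.4 (semialgebraic functions)** *Let $f_1,f_2\in\Gamma_+(\mathbb R^m)$ be even, real-valued, coercive, and semialgebraic. For $\{i,j\}=\{1,2\}$, define the subspaces*
$$A_i=\{x:f_i(tx)=o(t^{p_i})\},\qquad B_i=\{x:f_j(tx)=O(t^{p_i})\}\qquad(t\to+\infty).$$
*Then* (Q) *holds, and*
$$d_i=\dim A_i-\dim(A_i\cap B_i).$$
*In particular, the self-reproducing kernel is unique if and only if $A_1\subset B_1$ and $A_2\subset B_2$.*

*Proof.* Finiteness and coercivity give (Q). Let $f\in\{f_1,f_2\}$. For $x\ne0$, there is a rational number $r(x)\ge1$ such that $f(tx)/t^{r(x)}$ has a positive finite limit. By convexity and evenness, the sets $\{0\}\cup\{x\neq0:r(x)\le\rho\}$ form a chain of subspaces.

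Any two chains of subspaces of $\mathbb R^m$ have a common adapted basis, that is, a basis $e_1,\dots,e_m$ such that each member of either chain is spanned by some of the $e_l$. Fix such a basis for the chains of $f_1$ and $f_2$. Put $r_l=r(e_l)$ and
$$\tilde f\Big(\sum_l\xi_le_l\Big):=\sum_l|\xi_l|^{r_l}.$$
We claim that, for some $c\ge1$,
$$f\le c(\tilde f+1)\quad\text{and}\quad\tilde f\le c(f+1).\tag{17}$$

The first inequality follows from $f(\sum\xi_le_l)\le\frac1m\sum f(m\xi_le_l)$. For the second, choose semialgebraically a maximizer $\gamma(t)$ of $\tilde f$ on the compact set $\{f\le t\}$. As $t\to+\infty$,
$$\gamma(t)=\sum_{\nu=1}^Kt^{s_\nu}a_\nu+O(1),$$
where $K\ge0$, $s_1>\dots>s_K>0$, and $a_\nu\ne0$. The Vandermonde matrix with nodes $2^{s_1},\dots,2^{s_K}$ is invertible. So each $t^{s_\nu}a_\nu$ is a fixed linear combination of $\gamma(t),\gamma(2t),\dots,\gamma(2^{K-1}t)$, up to a bounded term.

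Convexity and evenness now give $f(\varepsilon t^{s_\nu}a_\nu)=O(t)$ for some $\varepsilon>0$. Hence $s_\nu r(a_\nu)\le1$. The vector $a_\nu$ involves only those $e_l$ with $r_l\le r(a_\nu)$. Therefore the $l$-th coordinate of $\gamma(t)$ is $O(t^{1/r_l})$, and $\tilde f(\gamma(t))=O(t)$. This proves (17).

By convexity, (17) implies $f\le\tilde f(c\,\cdot)+c$ and $\tilde f\le f(c\,\cdot)+c$. The same two inequalities follow for the conjugates. Consequently, the spaces $V,V'$ in the proof of Theorem 2.5 are unchanged when $(f_1,f_2)$ is replaced by $(\tilde f_1,\tilde f_2)$, and so are the indices.

For the pair $(\tilde f_1,\tilde f_2)$, the spaces $V,V'$ and the form $w$ split along the coordinates. So the indices are sums of one-dimensional indices. The pair $(|\cdot|^{r_{1l}},|\cdot|^{r_{2l}})$ satisfies (G$_i$) exactly when $r_{il}<p_i<r_{jl}$. In that case it has $E=E_i=\mathbb R$, by Theorem 3.1. If it satisfies neither condition, then $w=0$ by the proof of Theorem 3.2. Hence
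$$d_i=\#\{l:r_{il}<p_i<r_{jl}\}=\dim A_i-\dim(A_i\cap B_i).\qquad■$$

The last formula also shows that every pair $(d_1,d_2)$ with $d_1+d_2\le m$ occurs.

## 4 A Geometric Mean

In this section, $\lambda_1=\lambda_2=\frac12$, so that $p_1=p_2=2$. Let $\mathcal N(X)$ be the set of functions $\frac12|\!|\!|\cdot|\!|\!|^2$, where $|\!|\!|\cdot|\!|\!|$ is an equivalent norm on $X$. Two such functions are isotropic and satisfy (Q), and the integrals in (G$_i$) diverge. By Theorem 3.2, they have exactly one self-reproducing kernel. We denote it by $f_1\#f_2$.

**Theorem 4.1 (geometric mean)** *Let $f_1,f_2\in\mathcal N(X)$, and set $g=f_1\#f_2$.*

(i) *The function $g$ belongs to $\mathcal N(X)$ and lies between the epigraphical and the arithmetic average. The operation $\#$ is symmetric and order-preserving, and $(f_1\circ S)\#(f_2\circ S)=g\circ S$ for every isomorphism $S$ of $X$.*

(ii) $g^*=f_1^*\#f_2^*$.

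(iii) *For every $v\in X$,*
$$f_2(v)=\max_y\{2g(v+y)-2g(y)-f_1(v+2y)\}.\tag{18}$$
*Consequently, $f_1\#f_2=f_1\#f_3$ with $f_3\in\mathcal N(X)$ implies $f_2=f_3$.*

(iv) *Let $X$ be a Hilbert space. Then $g=\frac12\|\cdot\|^2$ if and only if $f_2=f_1^*$. If $A,B$ are bounded, positive, and invertible, then $q_A\#q_B=q_G$, where $G=A^{1/2}(A^{-1/2}BA^{-1/2})^{1/2}A^{1/2}$.*

*Proof.* (i): For $t\ne0$, the function $t^{-2}g(t\,\cdot)$ also solves (1). By uniqueness, $g$ is even and 2-homogeneous. Since $T0\le g\le T\iota_{\{0\}}$, it lies between the two averages, and hence between positive multiples of $\|\cdot\|^2$. Thus $g\in\mathcal N(X)$. Because $g$ is even, it also solves (1) for $(f_2,f_1)$. Similarly, $g\circ S$ solves (1) for $(f_1\circ S,f_2\circ S)$. Order is preserved because $g=\sup T^n0$.

(ii): Combine Lemma 2.1 with symmetry.

(iii): By homogeneity, (1) reads
$$g(x)=\min_y\big\{\tfrac12f_1(x+y)+\tfrac12f_2(x-y)+g(y)\big\}.\tag{19}$$
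Taking $x=v+y$ gives "$\ge$" in (18). Now pick $v^*\in\partial f_2(v)$, and let $y$ minimize the continuous coercive convex function
$$\tfrac14f_1(v+2\,\cdot)+g-\tfrac12\langle v^*,\cdot\rangle.$$
Then $0\in\frac12\partial f_1(v+2y)-\frac12\partial f_2(v)+\partial g(y)$. So $y$ attains the minimum in (19) at $x=v+y$, and equality holds in (18).

(iv): By (i) and (ii), $f_1\#f_1^*$ is its own conjugate, so it equals $\frac12\|\cdot\|^2$. The converse follows from (iii). Finally, let $S=G^{-1/2}$. The identity $GA^{-1}G=B$ shows that $q_B\circ S=(q_A\circ S)^*$. Hence $(q_A\#q_B)\circ S=\frac12\|\cdot\|^2=q_G\circ S$. ■

**Remark 4.2** The geometric means of norms, convex functions, and convex bodies in [3, 4, 13] are built from iterations of arithmetic and harmonic means. The mean $\#$ is instead characterized by a single equation, and this gives the cancellation law. We do not claim the scaling identity $(sf_1)\#(tf_2)=\sqrt{st}\,(f_1\#f_2)$, whose analogue for bodies is studied in [13].

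## 5 Application to Monotone Operators

We keep equal weights and work on $X\times X^*$, with the notation of [6]. Thus $f^\intercal(x^*,x)=f(x,x^*)$, and $f$ is *autoconjugate* if $f^*=f^\intercal$. The Fitzpatrick function [12] of a monotone operator $A\colon X\rightrightarrows X^*$ with nonempty graph is
$$F_A(x,x^*)=\sup_{(a,a^*)\in\operatorname{gra}A}\big(\langle a^*,x\rangle+\langle x^*,a\rangle-\langle a^*,a\rangle\big).$$

**Fact 5.1** (See [6, Facts 5.4 and 5.6].) *We have $F_A\le F_A^{*\intercal}$, and both functions equal $\langle x^*,x\rangle$ on $\operatorname{gra}A$. If $f$ is autoconjugate, then $\{(x,x^*):f(x,x^*)=\langle x^*,x\rangle\}$ is the graph of a maximal monotone operator $G(f)$.*

Let $T=P(\frac12,F_A,\frac12,F_A^{*\intercal},\cdot)$. For conjugate exponents $p,q>1$, let
$$g_p(x,x^*)=\tfrac1p\|x\|^p+\tfrac1q\|x^*\|_*^q.$$
The extension of $A$ constructed in [6, Theorem 5.7] is $G(R_{A,p})$, where $R_{A,p}=Tg_p$. There, and in the later work [9] on invariant extensions, the kernel is fixed beforehand. We can now say what happens when the output is fed back as the kernel.

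**Theorem 5.2 (self-reproducing autoconjugates)** *Let $A$ be monotone, and assume that $\operatorname{gra}A$ is bounded and contains $(0,0)$.*

(i) *The self-reproducing kernels correspond bijectively, via $g=\Phi k$, to the functions $k\in\Gamma_+(X\times X^*)$ with $k(2\,\cdot)=4k$.*

(ii) *The kernel $\Phi k$ is autoconjugate if and only if $k$ is. In that case, $G(\Phi k)$ is a maximal monotone extension of $A$.*

(iii) *The sequence $R_{A,p},\,TR_{A,p},\,T^2R_{A,p},\dots$ Mosco-converges to the autoconjugate $\Phi k_p$, where*
$$k_p=\begin{cases}\iota_{X\times\{0\}},&\text{if }p<2;\\ g_2,&\text{if }p=2;\\ \iota_{\{0\}\times X^*},&\text{if }p>2.\end{cases}$$
*Thus exactly three limits occur as $p$ varies. The two with $p\ne2$ are unchanged by an equivalent renorming of $X$.*

*Proof.* (i): Since $A$ is monotone and $(0,0)\in\operatorname{gra}A$, we have $F_A\ge0=F_A(0,0)$. So $f_1=F_A$ and $f_2=F_A^{*\intercal}$ belong to $\Gamma_+(X\times X^*)$. Moreover, $f_2^*=F_A^\intercal$, and $M(F_A,t)=O(t)$ because the graph is bounded. Hence (G$_1$) holds, and Theorem 3.1(i) applies with $\mu=\frac12$.

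(ii): The dual data are the transposes of the original data. Theorem 2.4 therefore gives $(\Phi k)^{*\intercal}=\Phi(k^{*\intercal})$. The equivalence follows because $\Phi$ is injective. Furthermore,
$$F_A\le T0\le\Phi k\le T\iota_{\{0\}}\le F_A^{*\intercal}.$$
By Fact 5.1, $G(\Phi k)$ is maximal monotone and extends $A$.

(iii): The functions
$$4^{-n}g_p(2^nx,2^nx^*)=\frac{2^{n(p-2)}}p\|x\|^p+\frac{2^{n(q-2)}}q\|x^*\|_*^q$$
Mosco-converge to $k_p$. This function is autoconjugate and satisfies $k_p(2\,\cdot)=4k_p$. Now apply Theorem 3.1(ii) and part (ii). The map $\Phi$ is injective and does not depend on the choice of an equivalent norm. ■

We end with the example that suggests equation (1).

**Example 5.3** Let $X$ be a Hilbert space, and let $\operatorname{gra}A$ be a bounded subset of the diagonal that contains $(0,0)$. By [6, Example 5.10], $R_{A,2}=g_2$, so $g_2$ is self-reproducing. Its value at the boundary is $\lim4^{-n}g_2(2^n\cdot)=g_2$, and hence $\Phi g_2=g_2$. Theorem 5.2 shows that it is one of infinitely many autoconjugate solutions: the functions $k(x,x^*)=\frac t2\|x\|^2+\frac1{2t}\|x^*\|^2$, $t>0$, give distinct ones.
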